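# Worst-Case Value-at-Risk of Long-Short Option Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zymler, Kuhn and Rustem showed that the worst-case Value-at-Risk (VaR) of an option portfolio, over all return distributions with given mean and covariance matrix $\Sigma$, is the value of a second-order cone program (SOCP) and equals the worst-case Conditional Value-at-Risk (CVaR), provided that no option is sold short. We allow arbitrary long and short positions in options that are each written on one underlier. We construct an SOCP that defines a coherent upper bound on worst-case VaR and CVaR and is exact for long option positions. For every portfolio, its value is at most the worst-case CVaR under the covariance matrix $\Sigma+\mathrm{Diag}(\Sigma)$. This guarantee is sharp: unless P = NP, no polynomial-time method achieves it with $\Sigma+c\,\mathrm{Diag}(\Sigma)$ for any fixed $c<1$. In terms of the risk level, the SOCP loses a factor of at most $1+1/\theta$, where $\theta$ is the smallest eigenvalue of the correlation matrix, and every constant factor below $1/\theta$ is NP-hard to achieve. For a fixed portfolio we also approximate the worst-case VaR itself, with a factor of the optimal order $1/\theta$ in the risk level.

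**Key words.** Value-at-Risk, Short Sales, Moment Problems, Second-Order Cone Programming, Hardness of Approximation

## 1 Introduction

Many standard option strategies, such as covered calls, collars and spreads, involve selling options. An investor who uses them needs a risk measure that accounts for their non-linear payoffs, although little may be known about the underlying returns beyond their means and covariances.

For linear portfolios, El Ghaoui *et al.* [9] computed the largest VaR consistent with this information. Zymler, Kuhn and Rustem [24] extended their result to derivatives. For European options that expire at the investment horizon, they expressed the worst-case VaR as an SOCP and proved that it equals the worst-case CVaR [24, Theorems 4.1, 4.2 and 6.1]. These theorems require long option positions, which make the loss concave. The second model of [24] admits short positions, but only after the payoffs have been replaced by quadratic approximations. Related exact reformulations likewise rely on a concavity-type or a quadratic structure [16, 21, 23].

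With short positions, the semidefinite programs (SDPs) of generalized Chebyshev bounds [20] can be applied to each linear piece of the loss. However, the number of pieces grows exponentially with the number of underliers. Worst-case expectations under mean-covariance information are known to be NP-hard in general [7, 13]. The closest earlier work on relaxations is that of Hanasusanto *et al.* [13], who use quadratic decision rules for the multi-item newsvendor, and of Natarajan and Teo [15]. We are not aware of an a priori guarantee for such relaxations that covers payoffs with both convex and concave kinks.

In this paper we determine how much of the theorem of [24] can be retained when the short-sales restriction is dropped. Each option is assumed to depend on a single underlier. Let $D$ be the diagonal part of $\Sigma$, and let $\theta$ be the smallest eigenvalue of the correlation matrix. Our contributions are the following.

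1. We give an SOCP for optimizing long-short portfolios. Its value is a coherent risk measure [3] and agrees with that of [24] for long option positions. It always lies between the worst-case CVaRs for $\Sigma$ and for $\Sigma+D$, so it loses at most a factor $1+1/\theta$ in the risk level. If $\Sigma$ is a diagonal matrix plus a positive semidefinite matrix of fixed rank, an SDP reduces this factor to 2 for piecewise linear payoffs, up to an arbitrarily small additive error.

2. Short positions destroy the equality of worst-case VaR and CVaR. We show that, after suitable capping of the payoffs, the same SOCP approximates the worst-case VaR of a fixed portfolio within a factor $210(1+1/\theta)$ in the risk level.

3. We prove that, unless P = NP, the coefficient 1 of $D$ cannot be lowered, and no constant factor below $1/\theta$ is attainable for either VaR or CVaR. We also show that *minimizing* worst-case VaR admits no constant factor in the risk level, even for uncorrelated underliers. This is why our optimization guarantee is stated for CVaR.

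Several ideas come from elsewhere. The SOCP combines the ellipsoid of [9] with the marginal moment model of Bertsimas *et al.* [8]. Comparing a worst-case distribution with the product of its marginals is the theme of Agrawal *et al.* [1], and conditioning before independent rounding follows Barak *et al.* [4]. The capping argument is a core-tail decomposition in the spirit of Li and Yao [14], combined with an inequality of Feige [11]. The hardness proof encodes a two-prover game in a polytope, as Bellare and Rogaway [6] did, and uses Shamir's secret sharing [19] to make the variances independent of the solution. Zhang [22] proves a related hardness result for covariance matrices of random signings.

**Notation.** We write $X\preceq Y$ if $Y-X$ is positive semidefinite, $\langle X,Y\rangle$ for the trace inner product, and $\mathrm{Diag}(X)$ for the diagonal part of $X$. We set $t^+=\max\{t,0\}$ and $\kappa(\epsilon)=\sqrt{(1-\epsilon)/\epsilon}$. The mean and covariance matrix of a distribution $\nu$ are $m_\nu$ and $C_\nu$. All risk levels lie in $(0,1)$.

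## 2 Worst-Case VaR with Short Positions

### 2.1 Long-Short Portfolio Model

Let $x\in\mathbb R^n$ be the vector of underlier returns minus their known means. Its covariance matrix is $\Sigma\succ0$. We set
$$\sigma_i^2=\Sigma_{ii},\qquad D=\mathrm{Diag}(\Sigma),\qquad \theta=\lambda_{\min}(D^{-1/2}\Sigma D^{-1/2})\in(0,1].$$
Portfolios $w$ range over a polyhedron $\mathcal W$, with no sign restrictions. The loss is
$$L_w(x)=\sum_{i=1}^n\ell_i(w,x_i). \tag{1}$$
Each $\ell_i(w,\cdot)$ is continuous and piecewise quadratic, with finitely many fixed breakpoints and with coefficients that are linear in $w$. We omit $w$ when it is fixed.

Stocks and European options expiring at the horizon give piecewise linear $\ell_i$. This is the model of [24, Section 4] without the short-sales restriction. Quadratic pieces allow us to add longer-dated options on single underliers through their delta-gamma approximations.

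Let $\mathcal P(\Sigma)$ be the set of distributions with mean zero and covariance matrix $\Sigma$. As in [24], define
$$\mathrm{WVaR}_\epsilon(L;\Sigma)=\inf\Big\{\gamma:\sup_{\mathbb P\in\mathcal P(\Sigma)}\mathbb P\{L\ge\gamma\}\le\epsilon\Big\},$$
$$\mathrm{WCVaR}_\epsilon(L;\Sigma)=\sup_{\mathbb P\in\mathcal P(\Sigma)}\ \inf_{\beta\in\mathbb R}\Big\{\beta+\tfrac1\epsilon\,\mathbb E_{\mathbb P}(L-\beta)^+\Big\}.$$

### 2.2 Tail Distributions

Both risk measures can be studied through the set
$$\mathcal T_\epsilon(\Sigma)=\Big\{\nu:\ C_\nu+\frac{m_\nu m_\nu^T}{1-\epsilon}\preceq\frac\Sigma\epsilon\Big\}. \tag{2}$$
By a Schur complement, the condition says that the second moment matrix of $(x,1)$ is at most $\mathrm{diag}(\Sigma,1)/\epsilon$. This is the uncertainty set of [24, Theorem 5.2]. We collect its standard properties.

**Lemma 2.1** *Let $L$ be continuous with at most quadratic growth.*

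*(i) $\mathrm{WVaR}_\epsilon(L;\Sigma)\le\mathrm{WCVaR}_\epsilon(L;\Sigma)=\sup_{\nu\in\mathcal T_\epsilon(\Sigma)}\mathbb E_\nu L$.*

*(ii) If $\epsilon'>\epsilon$ and $L\ge\gamma$ almost surely under some $\nu\in\mathcal T_{\epsilon'}(\Sigma)$, then $\mathrm{WVaR}_\epsilon(L;\Sigma)\ge\gamma$.*

*(iii) If $\Sigma'\preceq t\Sigma$ with $t\ge1$, then $\mathcal T_\epsilon(\Sigma')\subseteq\mathcal T_{\epsilon/t}(\Sigma)$.*

*(iv) If $\Sigma=BSB^T\succ0$ with $S\succ0$, then $\mathcal T_\epsilon(\Sigma)$ consists of the images under $B$ of the members of $\mathcal T_\epsilon(S)$.*

**Proof:** A mixture $\epsilon\nu+(1-\epsilon)\nu'$ has mean zero exactly when $m_{\nu'}=-\epsilon m_\nu/(1-\epsilon)$. Its covariance matrix is then
$$\epsilon C_\nu+\tfrac{\epsilon}{1-\epsilon}m_\nu m_\nu^T+(1-\epsilon)C_{\nu'}.$$
Since $C_{\nu'}\succeq0$ is arbitrary, $\nu\in\mathcal T_\epsilon(\Sigma)$ if and only if $\epsilon\nu\le\mathbb P$ for some $\mathbb P\in\mathcal P(\Sigma)$. This gives (ii).

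The CVaR under $\mathbb P$ is the supremum of $\mathbb E_\nu L$ over distributions with $\epsilon\nu\le\mathbb P$ [12], which gives the equality in (i). If $\gamma<\mathrm{WVaR}_\epsilon(L;\Sigma)$, then some $\mathbb P\in\mathcal P(\Sigma)$ has $\mathbb P\{L\ge\gamma\}>\epsilon$. Conditioning on this event gives the inequality in (i).

Assertion (iii) follows directly from (2), as does the fact that $B$ maps $\mathcal T_\epsilon(S)$ into $\mathcal T_\epsilon(\Sigma)$. For the converse in (iv), the matrix $T=SB^T\Sigma^{-1}$ satisfies $BT=I$ and $T\Sigma T^T\preceq S$, so it maps $\mathcal T_\epsilon(\Sigma)$ into $\mathcal T_\epsilon(S)$. ∎

## 3 Long-Short Portfolio Optimization

### 3.1 A Second-Order Cone Program

We majorize each $\ell_i$ by a convex parabola. The slopes of the parabolas are charged jointly and their curvatures separately:
$$\begin{aligned}R_\epsilon(L)=\min\quad&\sum_i a_i+\kappa(\epsilon)\,\|\Sigma^{1/2}y\|_2+\frac1\epsilon\sum_i\lambda_i\sigma_i^2\\ \text{s.t.}\quad&a,y\in\mathbb R^n,\quad\lambda\in\mathbb R^n_+,\\ &a_i+y_it+\lambda_it^2\ge\ell_i(t)\quad\forall t\in\mathbb R,\ i=1,\dots,n.\end{aligned} \tag{3}$$

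**Theorem 3.1** *For losses of the form (1), the following hold.*

*(i) Minimizing $R_\epsilon(L_w)$ over $w\in\mathcal W$ is an SOCP. It has one cone of dimension $n+1$ and one three-dimensional cone for each piece of each $\ell_i$.*

*(ii) $R_\epsilon$ is a coherent risk measure.*

*(iii) If every $\ell_i$ is concave, then $R_\epsilon(L)=\mathrm{WVaR}_\epsilon(L;\Sigma)=\mathrm{WCVaR}_\epsilon(L;\Sigma)$.*

*(iv) For arbitrary long and short positions,*
$$\mathrm{WCVaR}_\epsilon(L;\Sigma)\le R_\epsilon(L)\le\mathrm{WCVaR}_\epsilon(L;\Sigma+D)\le\mathrm{WCVaR}_{\epsilon/(1+1/\theta)}(L;\Sigma). \tag{4}$$

**Proof:** See Appendix B.

For long option positions, (i)–(iii) recover the SOCP representability, the VaR-CVaR identity and the coherence established in [24]. For general positions, (iv) shows that a minimizer $\hat w$ of the SOCP satisfies
$$\mathrm{WVaR}_\epsilon(L_{\hat w};\Sigma)\le\mathrm{WCVaR}_\epsilon(L_{\hat w};\Sigma)\le\inf_{w\in\mathcal W}\mathrm{WCVaR}_\epsilon(L_w;\Sigma+D).$$
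The guarantee does not depend on the number of options, their strikes or the leverage. For example, suppose that at least a third of the variance of each underlier is idiosyncratic. Then $\theta\ge1/3$, and the factor lost in the risk level is at most 4.

**Remark 3.1 (Delta-Gamma Portfolios)** One may drop the constraint $\lambda\ge0$ in (3) and replace the objective by the worst-case CVaR of $\sum_i(a_i+y_ix_i+\lambda_ix_i^2)$. By [24, Theorems 5.1 and 6.1], the result is an SDP. Its value is at least $\mathrm{WCVaR}_\epsilon(L;\Sigma)$ by monotonicity. It is at most $R_\epsilon(L)$, by the first inequality of (4) applied to the quadratic majorant. It therefore satisfies (iii) and (iv), and it is also exact when every $\ell_i$ is quadratic.

### 3.2 Factor Models

A few strong common factors can make $\theta$ small. The next theorem removes their contribution to the error.

**Theorem 3.2** *Let $\Sigma=FF^T+\Xi$ with $F\in\mathbb R^{n\times k}$ and $\Xi\succ0$. Suppose that*
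$$|L_w(x+Fz)-L_w(x)|\le\Lambda\|z\|_1\qquad\forall x\in\mathbb R^n,\ z\in\mathbb R^k,\ w\in\mathcal W.$$
*For every $\eta>0$ there is an SDP, in which $w$ may be treated as a decision variable, whose value $R^F_\epsilon(L_w)$ satisfies*
$$\mathrm{WCVaR}_\epsilon(L_w;\Sigma)-4k\Lambda\eta\ \le\ R^F_\epsilon(L_w)\ \le\ \mathrm{WCVaR}_\epsilon(L_w;\Sigma+\mathrm{Diag}(\Xi)).$$
*Its size is polynomial in the size of the model and in $(1+2/(\epsilon\eta^2))^k$. If $\Xi$ is diagonal, the right-hand side is at most $\mathrm{WCVaR}_{\epsilon/2}(L_w;\Sigma)$.*

**Proof:** See Appendix B.

A constant $\Lambda$ exists whenever the payoffs are piecewise linear and $\mathcal W$ is bounded.

## 4 Relation to Worst-Case Value-at-Risk

By Lemma 2.1 and (4), $R_\epsilon$ is a conservative bound on the worst-case VaR. However, the CVaRs on the right of (4) cannot simply be replaced by VaRs. For a short call with loss $(x_1-h)^+$, the worst-case CVaR is always positive, whereas the worst-case VaR vanishes for large $h$.

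We therefore cap the losses on the individual underliers. For $\tau\ge0$ define
$$h_i=\max_{|t|\le2\sigma_i/\sqrt\epsilon}\ell_i(t),\qquad\rho_i(\tau)=\inf\{|t|:\ell_i(t)>h_i+\tau\},\qquad s(\tau)=\sum_i\frac{\sigma_i^2}{\rho_i(\tau)^2},$$
with $\inf\emptyset=\infty$. The function $s$ is nonincreasing and right-continuous, and it tends to zero. Hence we may set
$$\tau^*=\min\{\tau\ge0:s(\tau)\le\epsilon/2\},\qquad\hat L(x)=\sum_i\min\{\ell_i(x_i),\,h_i+\tau^*\}.$$

**Theorem 4.1** *For every fixed loss of the form (1), the number $V=R_{\epsilon/2}(\hat L)$ satisfies*
$$\mathrm{WVaR}_\epsilon(L;\Sigma)\le V\le\mathrm{WVaR}_{\epsilon/210}(L;\Sigma+D)$$
*and*
$$V\le\mathrm{WVaR}_{\epsilon/(210(1+1/\theta))}(L;\Sigma).$$

**Proof:** See Appendix B.

Computing $V$ takes a bisection for $\tau^*$ and one SOCP. Exact caps are not needed. The first inequality holds for any caps whose corresponding sum $s$ is at most $\epsilon/2$, and raising every cap by at most $\eta$ raises $V$ by at most $n\eta$. We have not optimized the constant 210.

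## 5 Optimality of the Guarantees

The next theorem applies to all polynomial-time methods, whether or not they use conic programming.

**Theorem 5.1** *Fix rational numbers $0<\epsilon'\le\epsilon<1$, $\theta\in(0,1)$, $c\ge0$ and $\gamma$ with*
$$(\theta+c)\,\epsilon/\epsilon'<\gamma<1.$$
*Given a piecewise linear loss (1) and a rational covariance matrix whose correlation matrix has smallest eigenvalue $\theta$, it is NP-hard to distinguish between*
$$\mathrm{WVaR}_\epsilon(L;\Sigma)\ge1\qquad\text{and}\qquad\mathrm{WCVaR}_{\epsilon'}(L;\Sigma+cD)\le\gamma.$$
*This remains true if the position on each underlier is a single long call or a single short strangle.*

**Proof:** See Appendix B.

Option premia add a known constant to the loss and play no role here.

**Corollary 5.1** *Fix a rational $\epsilon$ and assume P ≠ NP. No polynomial-time algorithm returns, for all piecewise linear losses (1), a number $V\ge\mathrm{WVaR}_\epsilon(L;\Sigma)$ with either of the following guarantees:*

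*(i) $V\le\mathrm{WCVaR}_\epsilon(L;\Sigma+cD)$ for all $\Sigma$, where $c\in[0,1)$ is fixed;*

*(ii) $V\le\mathrm{WCVaR}_{\epsilon/t}(L;\Sigma)$ for all $\Sigma$ with a given rational $\theta<1$, where $t\in[1,1/\theta)$ is fixed.*

**Proof:** Increasing $c$ or $t$ slightly, we may assume that they are rational. Apply Theorem 5.1 with $\epsilon'=\epsilon$ and $\theta<1-c$ for (i), and with $c=0$ and $\epsilon'=\epsilon/t$ for (ii). ∎

The corollary has VaR below and CVaR above, so it covers the approximation of either risk measure. It shows that the matrix $\Sigma+D$ in (4) has the optimal coefficient, that the factor $1+1/\theta$ is within 1 of optimal, and that the order $1/\theta$ in Theorem 4.1 is optimal.

The caps in Theorem 4.1 depend on the portfolio, so that theorem does not yield a convex optimization model. The following result shows that this limitation is unavoidable.

**Proposition 5.1** *Fix rational risk levels $\epsilon'\le\epsilon$. Unless P = NP, no polynomial-time algorithm always finds $\hat w\in\mathcal W$ with*
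$$\mathrm{WVaR}_\epsilon(L_{\hat w};\Sigma)<\inf_{w\in\mathcal W}\mathrm{WVaR}_{\epsilon'}(L_w;\Sigma)+1/n,$$
*even if the payoffs are piecewise linear and $\Sigma$ is a multiple of the identity.*

**Proof:** Suppose that a family of subsets $S$ of $\{1,\dots,n\}$ has a hitting set of size $h$. Put $\Sigma=\epsilon'I/(4h)$ and
$$L_w(x)=\sum_iw_i(2|x_i|-1)^+,\qquad\mathcal W=\Big\{w\in[0,1]^n:\sum_iw_i=h,\ \sum_{i\in S}w_i\ge1\ \ \forall S\Big\}.$$
For the indicator vector of the hitting set, Chebyshev's inequality gives $\mathbb P\{L_w>0\}\le\epsilon'$. Hence the infimum is at most zero.

The set $H=\{i:\hat w_i\ge1/n\}$ is also a hitting set. Under the uniform distribution on the signed unit vectors indexed by $H$, we have $L_{\hat w}\ge1/n$. If $|H|\ge4h/\epsilon'$, this distribution belongs to $\mathcal T_{\epsilon''}(\Sigma)$ for every $\epsilon''<1$. Lemma 2.1(ii) then contradicts the assumed guarantee.

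Thus $|H|<4h/\epsilon'$. Trying all $h$ approximates minimum hitting set within a constant factor, which is NP-hard [5]. ∎

## 6 Conclusions

For options on single underliers, the SOCP of [24] extends to arbitrary long and short positions. The extension remains coherent and is exact on the original domain. Its error is at most that of adding $\mathrm{Diag}(\Sigma)$ to the covariance matrix, and no smaller multiple of $\mathrm{Diag}(\Sigma)$ is attainable in polynomial time unless P = NP.

We leave open the exact factor in the risk level, which for CVaR lies between $1/\theta$ and $1+1/\theta$, and the best constant for VaR. Our guarantees do not cover options on several underliers.

## A Two Known Results

**Lemma A.1 (Feige [11])** *Let $X_j$ be finitely many independent nonnegative random variables with means at most 1. For every $\delta>0$,*
$$\mathbb P\Big\{\sum_jX_j<\sum_j\mathbb EX_j+\delta\Big\}\ge\min\Big\{\frac\delta{1+\delta},\frac1{13}\Big\}.$$

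A *label cover* instance consists of a bipartite graph with sides $\mathcal U$ and $\mathcal V$, label sets $\mathcal A$ and $\mathcal B$, and a map $\pi_{uv}:\mathcal A\to\mathcal B$ for each edge. Labels $a_u\in\mathcal A$ and $b_v\in\mathcal B$ satisfy the edge $uv$ if $\pi_{uv}(a_u)=b_v$. The *value* is the largest fraction of edges satisfied by one labelling.

**Lemma A.2 ([2, 10, 18])** *For every $\delta>0$ there are finite label sets for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta$. This holds even if all vertices in $\mathcal U$ have the same degree.*

## B Proofs

### Proof of Theorem 3.1

**Assertion (i).** Each piece of $\ell_i$ is defined on the whole line or on a nondegenerate interval $\{t:g(t)\ge0\}$, where $g$ is linear or quadratic. By the S-lemma [17], a quadratic $p$ is nonnegative on such an interval if and only if $p-\tau g$ is nonnegative on $\mathbb R$ for some $\tau\ge0$. A quadratic $p_2t^2+p_1t+p_0$ is nonnegative on $\mathbb R$ if and only if
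$$\|(p_1,\,p_2-p_0)\|_2\le p_2+p_0.$$
All coefficients are linear in $(w,a,y,\lambda,\tau)$, which proves (i).

**Assertion (ii).** Let $\mathcal E=\{m:m^T\Sigma^{-1}m\le\kappa(\epsilon)^2\}$ and
$$\mathcal N_\epsilon=\{\nu:\ m_\nu\in\mathcal E,\ \ \mathbb E_\nu x_i^2\le\sigma_i^2/\epsilon\ \ \forall i\}.$$
We claim that
$$R_\epsilon(L)=\sup_{\nu\in\mathcal N_\epsilon}\mathbb E_\nu L. \tag{5}$$
Integrating the constraints of (3) gives "$\ge$". For the converse, define
$$\varphi(p,r)=\sup\{\mathbb E_\nu L:\ m_\nu-p\in\mathcal E,\ \ \mathbb E_\nu x_i^2\le\sigma_i^2/\epsilon+r_i\ \ \forall i\}.$$
This function is concave, and it is never $+\infty$ because $L$ has quadratic growth. It is finite near the origin, where the point mass at zero is feasible. It thus has a supergradient $(y,\lambda)$ at the origin, and $\lambda\ge0$ by monotonicity in $r$.

For any $x\in\mathbb R^n$ and $m\in\mathcal E$, the point mass at $x$ is feasible for $p=x-m$ and $r_i=x_i^2-\sigma_i^2/\epsilon$. Hence
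$$L(x)\le\varphi(0,0)+y^T(x-m)+\sum_i\lambda_i(x_i^2-\sigma_i^2/\epsilon).$$
Choose $m$ with $y^Tm=\kappa(\epsilon)\|\Sigma^{1/2}y\|_2$, and set $a_i=\sup_t\{\ell_i(t)-y_it-\lambda_it^2\}$. The last inequality shows that the $a_i$ are finite and that $(a,y,\lambda)$ has objective value at most $\varphi(0,0)$. This proves (5). A supremum of expectations over a fixed set of distributions is coherent.

**Assertion (iv).** Condition (2) implies $m_\nu m_\nu^T\preceq\kappa(\epsilon)^2\Sigma$ and $\mathbb E_\nu xx^T\preceq\Sigma/\epsilon$. Thus $\mathcal T_\epsilon(\Sigma)\subseteq\mathcal N_\epsilon$, which gives the first inequality.

Given $\nu\in\mathcal N_\epsilon$, let $\nu'$ be the product of its marginals. By (1), it has the same expected loss. Moreover,
$$C_{\nu'}\preceq\frac D\epsilon,\qquad\frac{m_{\nu'}m_{\nu'}^T}{1-\epsilon}\preceq\frac\Sigma\epsilon.$$
Hence $\nu'\in\mathcal T_\epsilon(\Sigma+D)$, which gives the second inequality. The third follows from $D\preceq\Sigma/\theta$ and Lemma 2.1(iii).

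**Assertion (iii).** If $L$ is concave, Jensen's inequality and (5) give $R_\epsilon(L)\le\max_{\mathcal E}L$. The point mass at any interior point of $\mathcal E$ lies in $\mathcal T_{\epsilon'}(\Sigma)$ for some $\epsilon'>\epsilon$. Lemma 2.1(ii) and continuity give $\max_{\mathcal E}L\le\mathrm{WVaR}_\epsilon(L;\Sigma)$. Together with Lemma 2.1(i) and (iv), this proves (iii). ∎

### Proof of Theorem 3.2

Let $z^1,\dots,z^N$ be the points of $\eta\mathbb Z^k$ whose coordinates have modulus at most $1/(\epsilon\eta)$. Then $N\le(1+2/(\epsilon\eta^2))^k$. Put $\Omega=\mathrm{diag}(I_k,\Xi,1)$.

Consider joint distributions of an index $J\in\{1,\dots,N\}$ and a square-integrable vector $v=(z,e,1)$, where $z\in\mathbb R^k$ and $e\in\mathbb R^n$. Write $\bar v=(\bar z,\bar e,1)=\mathbb E[v\mid J]$. Define $R^F_\epsilon(L)$ as the value of
$$\begin{aligned}\sup\quad&\mathbb E\big[L(Fz^J+e)-\Lambda\|\bar z-z^J\|_1\big]\\ \text{s.t.}\quad&\mathbb E\,\bar v\bar v^T\preceq\Omega/\epsilon,\qquad\mathbb Ee_i^2\le\Xi_{ii}/\epsilon\quad\forall i.\end{aligned} \tag{6}$$

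**Lower bound.** Let $x$ have a distribution in $\mathcal T_\epsilon(\Sigma)$. By Lemma 2.1(iv), we may write $x=Fz+e$ with $\mathbb Evv^T\preceq\Omega/\epsilon$. Obtain $z^J$ by rounding each coordinate of $z$ towards zero to the grid. The error in coordinate $l$ is at most
$$\eta+\big(|z_l|-1/(\epsilon\eta)\big)^+\le\eta+\epsilon\eta z_l^2.$$
Thus $\mathbb E\|z-z^J\|_1\le2k\eta$. By Jensen's inequality, the same bound holds for $\bar z$, and the constraints of (6) are satisfied. The objective is therefore at least $\mathbb EL(x)-4k\Lambda\eta$.

**Upper bound.** Take a feasible distribution in (6). Make the coordinates of $e$ conditionally independent given $J$, keeping their conditional marginals. This changes neither the objective nor the constraints. Set
$$x=F\bar z+e=(F\bar z+\bar e)+(e-\bar e).$$
By the Lipschitz assumption, $\mathbb EL(x)$ is at least the objective value. The first summand has a distribution in $\mathcal T_\epsilon(\Sigma)$. The second is centered and uncorrelated with the first, and its covariance matrix is diagonal and at most $\mathrm{Diag}(\Xi)/\epsilon$. Hence the distribution of $x$ lies in $\mathcal T_\epsilon(\Sigma+\mathrm{Diag}(\Xi))$. If $\Xi$ is diagonal, apply Lemma 2.1(iii) with $\Sigma+\Xi\preceq2\Sigma$.

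**Semidefinite formulation.** We show that (6) has the same value as
$$\begin{aligned}\min\quad&\beta+\tfrac1\epsilon\Big(\langle\Omega,M\rangle+\sum_i\lambda_i\Xi_{ii}\Big)\\ \text{s.t.}\quad&M\succeq0,\quad\lambda\ge0,\quad\|g^j\|_\infty\le\Lambda&&\forall j,\\ &a_i^j+y_i^jt+\lambda_it^2\ge\ell_i\big(w,(Fz^j)_i+t\big)&&\forall t,i,j,\\ &\beta+v^TMv\ge\sum_ia_i^j+(y^j)^Te+(g^j)^T(z-z^j)&&\forall v=(z,e,1),\ \forall j.\end{aligned} \tag{7}$$
The univariate constraints are treated as in Theorem 3.1(i), and the last line is one linear matrix inequality for each $j$. Thus (7) is an SDP of the stated size. Integrating the univariate constraints conditionally on $J$, and evaluating the last constraint at $\bar v$, shows that (7) is an upper bound on (6).

Conversely, the objective of (6) is concave and its constraints are convex under mixtures. Indeed, the terms involving $\bar v$ are sums of perspective functions of the linear quantities $\mathbb E[v\mathbf 1_{\{J=j\}}]$. The value is finite, and $z=e=0$ is strictly feasible. Lagrangian duality therefore yields multipliers $M\succeq0$ and $\lambda\ge0$ such that the objective of (7) equals the value of (6), where $\beta$ is the unconstrained supremum of
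$$\mathbb E\Big[L(Fz^J+e)-\sum_i\lambda_ie_i^2-\Lambda\|\bar z-z^J\|_1-\bar v^TM\bar v\Big].$$

Let $\psi_i^j(t)$ be the supremum of $\mathbb E[\ell_i((Fz^j)_i+e_i)-\lambda_ie_i^2]$ over square-integrable $e_i$ with mean $t$. It is concave in $t$. Taking $J=j$ constant gives
$$\sum_i\psi_i^j(e_i)-\Lambda\|z-z^j\|_1\le\beta+v^TMv\qquad\forall v=(z,e,1).$$
The left side is thus finite and concave, and the right side is convex. Some affine function $a+(y^j)^Te+(g^j)^T(z-z^j)$ lies between them. Since it majorizes the left side, we have $\|g^j\|_\infty\le\Lambda$, and the numbers $a_i^j=\sup_t\{\psi_i^j(t)-y_i^jt\}$ sum to at most $a$. These choices are feasible in (7). ∎

### Proof of Theorem 4.1

Write $\tau=\tau^*$ and $\lambda=2/\epsilon$.

**Lower bound.** Let $\gamma<\mathrm{WVaR}_\epsilon(L;\Sigma)$, and choose $\mathbb P\in\mathcal P(\Sigma)$ with $\mathbb P\{L\ge\gamma\}>\epsilon$. By Chebyshev's inequality,
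$$\mathbb P\{L\ne\hat L\}\le\sum_i\mathbb P\{|x_i|\ge\rho_i(\tau)\}\le s(\tau)\le\epsilon/2.$$
Thus $\mathbb P\{\hat L\ge\gamma\}>\epsilon/2$, and so $\gamma\le\mathrm{WVaR}_{\epsilon/2}(\hat L;\Sigma)\le V$.

**Upper bounds.** Fix $\nu\in\mathcal N_{\epsilon/2}$ and put $\gamma=\mathbb E_\nu\hat L$. By (5), it suffices to bound $\gamma$. We may assume that $x\sim\nu$ has independent coordinates. Define
$$Y_i=\min\{\ell_i(x_i),h_i+\tau\},\qquad b_i=h_i+\tau-\mathbb EY_i\ge0,\qquad b=\max_ib_i.$$
Since $\mathbb Ex_i^2\le\lambda\sigma_i^2$, we have $\nu\{x_i^2>2\lambda\sigma_i^2\}\le1/2$. Consequently,
$$\mathbb EY_i\le h_i+\tau/2. \tag{8}$$

*Step 1: a cheap increase of the loss.* We claim that there are a probability vector $q$ and numbers $t_i$ such that, whenever $q_i>0$,
$$q_it_i^2\le2\lambda\sigma_i^2,\qquad\ell_i(t_i)\ge\mathbb EY_i+b/3. \tag{9}$$

If $\tau\le2b/3$, concentrate $q$ on an index with $b_i=b$, and let $t_i$ attain the maximum that defines $h_i$. Then $t_i^2\le2\lambda\sigma_i^2$ and $\ell_i(t_i)-\mathbb EY_i=b-\tau\ge b/3$.

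If $\tau>2b/3$, put $\tau'=\tau/2+b/3<\tau$. By the minimality of $\tau$, we have $s(\tau')>1/\lambda$. Set
$$q_i=\frac{\sigma_i^2}{\rho_i(\tau')^2\,s(\tau')}.$$
For $q_i>0$, continuity provides $t_i$ with $|t_i|=\rho_i(\tau')$ and $\ell_i(t_i)\ge h_i+\tau'$. Then $q_it_i^2\le\lambda\sigma_i^2$, and (8) gives the second inequality in (9).

*Step 2: reaching $\gamma$ with constant probability.* Draw an index $I$ from $q$, independently of $x$. Obtain $x'$ from $x$ by replacing coordinate $I$ with $t_I$. Given $I=i$, (9) yields
$$L(x')\ge\gamma+\sum_{j\ne i}(Y_j-\mathbb EY_j)+b/3.$$
If $b=0$, all $Y_j$ are constant, and $L(x')\ge\gamma$ almost surely. Otherwise, apply Lemma A.1 with $\delta=1/3$ to the variables $(h_j+\tau-Y_j)/b$ for $j\ne i$. In either case, $L(x')\ge\gamma$ with probability at least $1/13$.

*Step 3: second moments.* For $u\in\mathbb R^n$, put $A=\sqrt{u^T\Sigma u}$ and $B=\sqrt{u^TDu}$. Given $I$, the variance of $u^Tx'$ is at most $\lambda B^2$, and its mean is
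$$u^Tm_\nu+u_It_I-u_I(m_\nu)_I.$$
These three terms have $L^2$-norms at most $\sqrt\lambda A$, $\sqrt{2\lambda}B$ and $\sqrt\lambda B$, respectively. By the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb E(u^Tx')^2\le\lambda\Big[B^2+\big(A+(1+\sqrt2)B\big)^2\Big]\le(5+2\sqrt2)\,\lambda\,(A^2+B^2).$$
Thus $\mathbb Ex'x'^T\preceq8\lambda(\Sigma+D)$.

Let $\nu'$ be the distribution of $x'$ given $L(x')\ge\gamma$. By Step 2, its second moment matrix $X$ is at most $(208/\epsilon)(\Sigma+D)$. With $\epsilon'=\epsilon/209$ we have $1-\epsilon'\ge208/209$, and therefore
$$C_{\nu'}+\frac{m_{\nu'}m_{\nu'}^T}{1-\epsilon'}\preceq\frac X{1-\epsilon'}\preceq\frac{\Sigma+D}{\epsilon'}.$$
Hence $\nu'\in\mathcal T_{\epsilon'}(\Sigma+D)\subseteq\mathcal T_{\epsilon'/(1+1/\theta)}(\Sigma)$. Lemma 2.1(ii) gives both upper bounds. ∎

### Proof of Theorem 5.1

Choose rational numbers $\epsilon_1\in(\epsilon,1)$ and $\delta>0$ with
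$$(\theta+c)\,\epsilon_1/\epsilon'+3\delta\le\gamma.$$
Take a label cover instance from Lemma A.2. Fix a prime $q\ge\max\{|\mathcal A|,1+1/\delta\}$. By duplicating a label, which does not change the value, we may assume that $\mathcal A$ is the field $\mathbb F_q$.

**Step 1: a polytope.** We use variables $\zeta=(y,z,t)$ with the following coordinates:

- $y_{vb}$ for $v\in\mathcal V$ and $b\in\mathcal B$;
- $z_{uar}$ for $u\in\mathcal U$ and $a,r\in\mathbb F_q$;
- $t_i$ for $i=(u,j,h)\in\mathcal U\times(\mathbb F_q\setminus\{0\})\times\mathbb F_q$.

Put $N=|\mathcal U|(q-1)$, so that $t$ has $qN$ coordinates. For $i=(u,j,h)$ define
$$p_i(z)=\sum_{(a,r):\,a+jr=h}z_{uar}.$$
Let $\mathcal K$ be the polytope given by
$$y,z\ge0,\qquad\sum_by_{vb}\le1,\qquad\sum_{a,r}z_{uar}\le1,\qquad z_{uar}\le y_{v,\pi_{uv}(a)},\qquad\pm t_i\le p_i(z),$$
for all indices and all edges $uv$. Write these inequalities as $g_l^T\zeta\le\beta_l$, and let
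$$\Delta(\zeta)=\sum_l(g_l^T\zeta-\beta_l)^+.$$
Put $H=1+q(q^2+|\mathcal B|+2)$. We need two properties of $\mathcal K$.

*(a) For every $\zeta$ there is $\bar\zeta\in\mathcal K$ with $\|t-\bar t\|_\infty\le H\Delta(\zeta)$.*

Write $\Delta=\Delta(\zeta)$. Replace the negative entries of $y$ and $z$ by zero, and then lower entries until each vertex sum is at most 1. Each entry of $y$ moves by at most $(|\mathcal B|+1)\Delta$, and each entry of $z$ by at most $(q^2+1)\Delta$. Next, lower the entries of $z$ as far as the edge constraints require. The resulting $\bar z$ satisfies
$$\|z-\bar z\|_\infty\le(q^2+|\mathcal B|+2)\Delta.$$
Since $p_i$ is a sum of $q$ entries, $|t_i|\le p_i(z)+\Delta\le p_i(\bar z)+H\Delta$. Clipping $t_i$ to $[-p_i(\bar z),p_i(\bar z)]$ proves (a).

*(b) If the instance has value at most $\delta$, then $\|t\|_2^2\le2\delta N$ on $\mathcal K$.*

Let $\mu_u=\max_{a,r}z_{uar}$, and give $u$ a label $a$ at which this maximum is attained. Label each $v$ at random, choosing $b$ with probability at least $y_{vb}$. An edge at $u$ is then satisfied with probability at least $\mu_u$. Since all $u$ have the same degree, $\sum_u\mu_u\le\delta|\mathcal U|$.

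Two distinct pairs $(a,r)$ and $(a',r')$ satisfy $a+jr=a'+jr'$ for at most one $j$. Hence
$$\sum_{j,h}p_{(u,j,h)}(z)^2\le(q-1)\sum_{a,r}z_{uar}^2+\Big(\sum_{a,r}z_{uar}\Big)^2\le(q-1)\mu_u+1.$$
Summing over $u$ and using $1\le\delta(q-1)$ proves (b).

**Step 2: the market and the portfolio.** Let $\mathcal F$ be the list of linear forms in $\zeta$ that consists of the coordinates $t_i$ and the forms $g_l^T\zeta$. Let $\Psi$ be the diagonal matrix with entries $(|\mathcal U|+|\mathcal V|)/(1-\epsilon_1)$ on the coordinates $y,z$, and entries $(1-\theta)/q$ on the coordinates $t$. For $f\in\mathcal F$ put
$$d_f=\frac{\theta}{1-\theta}\,f^T\Psi f>0.$$
In particular, $d_f=\theta/q$ for the forms $t_i$. Set
$$\Lambda=2qH,\qquad\chi=\frac{\epsilon_1(\theta+c)}{\epsilon'\theta},\qquad K=2+\Big\lceil\Lambda^2\chi\,|\mathcal F|\,\delta^{-2}\sum_fd_f\Big\rceil.$$

Introduce $K$ underliers for each form, with the factor structure
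$$x_{fk}=f^T\zeta+e_{fk},\qquad k=1,\dots,K.$$
Write this as $x=G\zeta+e$. Let $\Xi$ be diagonal with entry $d_f$ at position $(f,k)$, and define
$$\Sigma=\epsilon_1(G\Psi G^T+\Xi).$$
Then $D=\epsilon_1\Xi/\theta$. Therefore $\Sigma-\theta D=\epsilon_1G\Psi G^T$, which is positive semidefinite and singular because $K\ge2$. The smallest eigenvalue of the correlation matrix is thus exactly $\theta$.

With $\phi(s)=(2|s|-1)^+$, define the loss
$$L(x)=\frac1{NK}\sum_{i,k}\phi(x_{ik})-\frac\Lambda K\sum_{l,k}(x_{lk}-\beta_l)^+.$$
The first sum consists of short strangles and the second of long calls. The construction takes polynomial time.

**Step 3: instances of value 1.** Take a labelling $(a_u,b_v)$ that satisfies all edges, and draw each $r_u\in\mathbb F_q$ uniformly. Set $y_{vb_v}=z_{ua_ur_u}=1$, and set all other entries of $y$ and $z$ to zero. Exactly $N$ of the numbers $p_i(z)$ equal 1, and the others vanish. Because $a_u+jr_u$ is uniform for $j\ne0$, each $p_i(z)$ equals 1 with probability $1/q$.

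Independently of $z$, and using independent fair signs, make the following choice:

- With probability $1-\theta$, set $t_i=\pm p_i(z)$ and $e=0$.
- With probability $\theta$, set $t=0$, $e_{ik}=\pm p_i(z)$ and $e_{lk}=0$.

In both cases $\zeta\in\mathcal K$, $x_{lk}=g_l^T\zeta$ and $|x_{ik}|=p_i(z)$. Hence $L(x)=1$.

The coordinates of $(t,e)$ are centered, mutually uncorrelated, and uncorrelated with $(y,z)$. The variances of $t_i$ and $e_{ik}$ are $(1-\theta)/q$ and $\theta/q$. Moreover, $\|(y,z)\|_2^2=|\mathcal U|+|\mathcal V|$, so the second moment matrix of $(y,z)$ is at most $(|\mathcal U|+|\mathcal V|)I$. It follows that the distribution of $(\zeta,e)$ belongs to $\mathcal T_{\epsilon_1}(\epsilon_1\,\mathrm{diag}(\Psi,\Xi))$. Lemma 2.1(iv) and (ii) now give $\mathrm{WVaR}_\epsilon(L;\Sigma)\ge1$.

**Step 4: instances of value at most $\delta$.** Let $x$ have any distribution in $\mathcal T_{\epsilon'}(\Sigma+cD)$. We have
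$$\Sigma+cD=\epsilon_1\big(G\Psi G^T+(1+c/\theta)\Xi\big).$$
By Lemma 2.1(iv), we may write $x=G\zeta+e$ with $\mathbb Eee^T\preceq\chi\Xi$. The averages $\bar e_f=K^{-1}\sum_ke_{fk}$ then satisfy $\mathbb E\bar e_f^2\le\chi d_f/K$.

Fix a realization and choose $\bar\zeta$ as in (a). The function $\phi$ is 2-Lipschitz and satisfies $\phi(s)\le s^2$. Since $|\bar t_i|\le1$,
$$\frac1K\sum_k\phi(t_i+e_{ik})\le2H\Delta(\zeta)+\bar t_i^{\,2}+2|\bar e_i|+\frac1K\sum_ke_{ik}^2.$$
For the long calls, convexity gives
$$\frac1K\sum_{l,k}(x_{lk}-\beta_l)^+\ge\Delta(\zeta)-\sum_l|\bar e_l|.$$
We insert both estimates into $L$. There are $qN$ indices $i$ and $\Lambda=2qH$, so the terms in $\Delta(\zeta)$ cancel. Using (b) and $\Lambda\ge2/N$, we obtain the pointwise bound
$$L(x)\le2\delta+\frac1{NK}\sum_{i,k}e_{ik}^2+\Lambda\sum_{f\in\mathcal F}|\bar e_f|.$$
Taking expectations, and using the Cauchy–Schwarz inequality and the choice of $K$, we find
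$$\mathbb EL(x)\le2\delta+\chi\theta+\Lambda\sum_f\sqrt{\chi d_f/K}\le3\delta+(\theta+c)\,\epsilon_1/\epsilon'\le\gamma.$$
By Lemma 2.1(i), $\mathrm{WCVaR}_{\epsilon'}(L;\Sigma+cD)\le\gamma$. ∎
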